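\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage}

\def\<{\langle}
\def\>{\rangle}
\def\eps{\varepsilon}
\def\id{{\rm I}}
\def\sT{{\sf T}}
\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\reals{{\mathbb R}}
\def\normal{{\sf N}}
\def\cK{{\mathcal K}}
\def\sA{{\sf A}}\def\sB{{\sf B}}\def\sJ{{\sf J}}\def\sQ{{\sf Q}}\def\sS{{\sf S}}
\def\bx{{\mathbf x}}\def\by{{\mathbf y}}\def\bz{{\mathbf z}}\def\bv{{\mathbf v}}
\def\bw{{\mathbf w}}\def\be{{\mathbf e}}\def\bg{{\mathbf g}}\def\bm{{\mathbf m}}
\def\tx{\tilde{\mathbf x}}\def\tz{\tilde{\mathbf z}}\def\ow{\overline{\mathbf w}}
\def\bX{{\mathbf X}}\def\bY{{\mathbf Y}}\def\bZ{{\mathbf Z}}\def\bU{{\mathbf U}}
\def\bM{{\mathbf M}}\def\bN{{\mathbf N}}\def\bP{{\mathbf P}}\def\bF{{\mathbf F}}
\def\bG{{\mathbf G}}\def\bH{{\mathbf H}}\def\bT{{\mathbf T}}\def\bK{{\mathbf K}}
\def\bE{{\mathbf E}}\def\bS{{\mathbf S}}\def\bO{{\mathbf O}}
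\def\bSigma{{\mathbf \Sigma}}\def\bGamma{{\mathbf \Gamma}}\def\bPi{{\mathbf \Pi}}
\def\bPsi{{\mathbf \Psi}}
\def\bgamma{{\boldsymbol \gamma}}\def\bxi{{\boldsymbol \xi}}\def\bpsi{{\boldsymbol \psi}}
\def\hK{\widehat{\mathbf K}}\def\hQ{\widehat{\sf Q}}\def\hl{\widehat{\lambda}}
\def\bb{\bar\beta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\newtheorem{claim}{Claim}[section]
\newtheorem{lemma}[claim]{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[claim]{Proposition}
\newtheorem{corollary}[claim]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[claim]{Remark}

\begin{document}

\title{Sparse PCA via Moment Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ samples from a $p$-dimensional spiked covariance model with $r$ spikes of strength at least $\beta$. The spikes are supported on a common set of at most $s\le\sqrt p$ coordinates, and we wish to identify this set.

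Deshpande and Montanari proved that covariance thresholding succeeds with order $r s^2\log(p/s^2)$ samples when the strengths are fixed and distinct. For a single spike, Novikov saved a factor of about $t$ in time $p^{O(t)}$. No polynomial time algorithm was known to improve on the rate $\beta^{-2}s^2\log(ep/s^2)$ by more than a constant factor.

We show that, under mild side conditions and for any number of spikes, order $\beta^{-2}s^2L/t$ samples suffice in time $p\,n^{O(1)}\min\{p,n^L\}^{O(t)}$, where $L=\log(etp/s^2)$. This gives an unbounded improvement in polynomial time whenever $\log(ep/s^2)\log n=o(\log p)$. For instance, if $s\asymp\sqrt p$ and $n=p^{o(1)}$, the support is recovered in time $p^{1+o(1)}$ at a strength $\beta=o(s/\sqrt n)$. For fixed strengths, the same theorem removes the factor $r$ and all separation assumptions on the spikes, and extends Novikov's trade-off to every rank.

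The main tool is a spectral method on symmetric tensors over the sample space $\reals^n$. Its analysis uses a norm bound for Kikuchi-type random matrices that has no factor $\log n$ and is uniform in the order of the tensor.
\end{abstract}

\section{Introduction}

We study the spiked covariance model of \cite{JL09}, in which the observations are independent vectors
\begin{align}
\bx_a=\sum_{q=1}^r\sqrt{\beta_q}\,u_{q,a}\,\bv_q+\bz_a\;\in\reals^p .\label{eq:model}
\end{align}
The spikes $\bv_1,\dots,\bv_r$ are orthonormal, their strengths satisfy $\beta_q\ge\beta>0$, and the variables $u_{q,a}\sim\normal(0,1)$, $\bz_a\sim\normal(0,\id_p)$ are independent. The union $\sQ$ of the supports of the spikes has at most $s$ elements, and the task is to find $\sQ$ from $n$ observations. In this introduction we take $s^2\le p$, think of the non-zero entries as being of order $1/\sqrt s$, and omit side conditions. The symbol $\gtrsim$ hides only numerical constants, since $\beta$ may grow with $p$.

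Ordinary PCA requires $n\gtrsim p/\beta^2$ \cite{BBP05,Pau07}. For one spike, exhaustive search needs only $n\gtrsim s\log p/(\beta\wedge\beta^2)$, whereas the diagonal thresholding method of Johnstone and Lu needs $n\gtrsim s^2\log p/\beta^2$ \cite{AW09}. Reductions from planted clique indicate that efficient algorithms cannot lower the exponent of $s$ \cite{BR13,BB19}. These reductions do not determine the factor that multiplies $s^2/\beta^2$.

The first improvement of this factor is due to Deshpande and Montanari \cite[Theorem 3]{DM16}. They analyzed the covariance thresholding algorithm of \cite{KNV15} and showed that it recovers $\sQ$ when $s^2<n\wedge(p/e)$ and
\begin{align}
n\ge K_0\, r\,s^2\log\frac{p}{s^2}.\label{eq:DM}
\end{align}
Their theorem requires distinct strengths, and entries of comparable size wherever two supports overlap. The constant $K_0$ depends on the gaps, on the largest strength and on the sizes of the entries.

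Later work has refined the rank one case. Ding, Kunisky, Wein and Bandeira \cite{DKWB19} obtained $n\gtrsim s^2\log p/(\beta^2t)$ in time $p^{O(t)}$. Feldman, Misiakiewicz and Romanov \cite{FMR24} located the phase transition of covariance thresholding for $n\asymp p\asymp s^2$. To our knowledge, the best available rates are the following.
\begin{description}
\item[With many samples,] namely $n=\Omega(p)$, Novikov \cite{Nov23} estimates a single spike in time $n\,p^{O(t)}$ provided that
\begin{align}
n\gtrsim\frac{s^2}{\beta^2t}\log\Big(2+\frac{tp}{s^2}\Big).\label{eq:Nov}
\end{align}
In polynomial time $t$ is bounded, and so is the gain over covariance thresholding.
\item[With few samples,] d'Orsi, Kothari, Novikov and Steurer \cite{dKNS20} give a polynomial time algorithm for $s^2=p^{1-o(1)}$ and $n\gtrsim\log^5p$ that succeeds when
\begin{align}
n\gtrsim\frac{s^2}{\beta^2}\Big(\log\frac p{s^2}+\frac{\log p}{\log n}\Big).\label{eq:dKNS}
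\end{align}
This bound deteriorates as $n$ becomes small compared with $p$.
\end{description}
On the negative side, \cite{dKNS20} show that polynomials of degree $D\le n/\log^2n$ cannot detect the spike if
\begin{align}
n\lesssim\frac1{\beta^2}\min\Big\{p,\;\frac{s^2}{D}\log^2\Big(2+\frac{Dp}{s^2}\Big)\Big\}.\label{eq:lowdeg}
\end{align}
The customary proxy for polynomial time is $D\asymp\log p$. With this choice, (\ref{eq:lowdeg}) matches the known algorithms when $s\le p^{1/2-\Omega(1)}$, but it leaves an unbounded gap when $s=p^{1/2-o(1)}$. This raises a question about the latter range.
\begin{quote}
\emph{Can a polynomial time algorithm recover the support from $o\big(\beta^{-2}s^2\log(ep/s^2)\big)$ samples?}
\end{quote}

We show that it can whenever $\log(ep/s^2)\log n=o(\log p)$. In fact we attain the second expression in (\ref{eq:lowdeg}) with $D=\log p/\log n$, so the ratio that is a penalty in (\ref{eq:dKNS}) becomes a gain. This follows from a trade-off between samples and time that holds for every rank and every ratio $p/n$. The algorithm has three stages.
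\begin{enumerate}
\item Keep the coordinates of large sample variance, using a threshold low enough to admit many false positives.
\item Regard the other coordinates as points in $\reals^n$. Use their higher moments to find a few directions in $\reals^n$, and also keep the points with a large projection on these directions. (When $n$ is large, the directions come instead from small sets of coordinates, as in \cite{Nov23}.)
\item Run ordinary PCA on the coordinates kept, and test every coordinate against the resulting factors.
\end{enumerate}
We do not answer the question for $n=p^{\Omega(1)}$, nor for bounded $\beta$. In these cases our gain over (\ref{eq:DM}) in polynomial time is the factor $r$ times an arbitrarily large constant, under weaker assumptions on the spikes.

Section \ref{sec:main} defines the algorithm and states the results. Section \ref{sec:strategy} explains the ideas and their origins, and Section \ref{sec:practical} treats the running time. Sections \ref{sec:prelim}, \ref{sec:proofscreen} and \ref{sec:proofmain} contain the proofs.

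\section{Algorithm and main results}\label{sec:main}

From now on we assume that $4n$ samples are available. We arrange them as the rows of four independent matrices $\bX^{(1)},\dots,\bX^{(4)}\in\reals^{n\times p}$. The $i$-th column of $\bX^{(j)}$ is $\tx^{(j)}_i$, and $\bX^{(j)}_{\sB}$ is the submatrix formed by the columns in $\sB\subseteq[p]$. For an integer $1\le t\le s$, set
\begin{align}
L=\log\frac{etp}{s^2},\qquad k=\lceil L\rceil,\qquad \ell=tk,\qquad R=\lceil18\,\ell\, r\log p\rceil,\qquad\kappa=\frac{n\beta}{100\,s},
\end{align}
and let $\tau(d)=d+4\sqrt{d\log p}+4\log p$.

\begin{algorithm}
\caption{Screening followed by PCA}\label{alg:main}
\begin{algorithmic}[1]
\State {\bf Input:} $\bX^{(1)},\dots,\bX^{(4)}$ and the parameters $r,s,t,\beta$;
\State Let $\sA_0=\{i:\|\tx_i^{(1)}\|^2\ge n+4\sqrt{nL}\}$ and $\sJ=[p]\setminus\sA_0$;
\State If $t=1$, let $\sA=\sA_0$. If $t\ge2$, compute $\sA$ by moment screening when $p\ge n^{12k}$, and by seed screening when $p<n^{12k}$;
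\State For $i\in[p]$, let $\bP_{-i}$ project onto the top $r$ eigenvectors of $\bX^{(4)}_{\sA\setminus\{i\}}(\bX^{(4)}_{\sA\setminus\{i\}})^\sT\in\reals^{n\times n}$;
\State {\bf Output:} $\hQ=\big\{i:\ \|\bP_{-i}\tx_i^{(4)}\|^2\ge\tau(r)\ \text{ or }\ \|\tx_i^{(4)}\|^2\ge\tau(n)\big\}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Moment screening.}
We identify a tensor $\bT\in(\reals^n)^{\otimes2k}$ with an $n^k\times n^k$ matrix. Let $\bPi$ be the orthogonal projector onto the symmetric tensors in $(\reals^n)^{\otimes\ell}$, and define the lift
\begin{align}
\cK(\bT)=\bPi\big(\bT\otimes\id_n^{\otimes(\ell-k)}\big)\bPi .\label{eq:lift}
\end{align}
The Hermite tensor of $\bx\in\reals^n$ is the real symmetric tensor $\bH(\bx)=\E_{\bg}(\bx+\mathrm{i}\bg)^{\otimes2k}$, where $\bg\sim\normal(0,\id_n)$. We form
\begin{align}
\hK=\cK\Big(\sum_{i\in\sJ}\bH(\tx_i^{(2)})\Big).
\end{align}
Starting from $\bP_0=0$, we build orthogonal projectors $\bP_j$ on $\reals^n$ by repeating two steps for $j=0,\dots,R-1$.
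\begin{enumerate}
\item Let $\bpsi_j$ maximize $\<\bpsi,\hK\bpsi\>$ over the symmetric unit tensors in $(\ker\bP_j)^{\otimes\ell}$. Reshape it as an $n\times n^{\ell-1}$ matrix $\bPsi_j$.
\item Draw $\bxi_j$ from an orthonormal eigenbasis of $\bPsi_j\bPsi_j^\sT$, with probabilities equal to the eigenvalues. Let $\bP_{j+1}=\bP_j+\bxi_j\bxi_j^\sT$.
\end{enumerate}
The result is $\sA=\sA_0\cup\{i\in\sJ:\|\bP_R\tx_i^{(2)}\|^2\ge R+\kappa\}$.

\paragraph{Seed screening.}
A seed is a non-zero vector $\bw=\pm\be_{j_1}\pm\dots\pm\be_{j_t}$ with $j_1,\dots,j_t\in\sJ$, repetitions being allowed. For a seed $\bw$, let
\begin{align}
\bxi_\bw=\frac{\bX^{(2)}\bw}{\|\bX^{(2)}\bw\|},\qquad
\sB_\bw=\supp(\bw)\cup\{i\in\sJ:\<\tx_i^{(2)},\bxi_\bw\>^2\ge4L\}.
\end{align}
A set $\sB$ receives the score $\hl(\sB)=(\|\bX^{(3)}_\sB\|^2-n-|\sB|)_+/n$, where $\|\cdot\|$ is the operator norm. We start from $\sA=\sA_0$ and perform $t$ rounds. Each round picks a seed $\bw$ maximizing $\hl(\sB_\bw\setminus\sA)$ and replaces $\sA$ by $\sA\cup\sB_\bw$.

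\subsection{Reducing the dimension}

Let $\bSigma=\sum_q\beta_q\bv_q\bv_q^\sT$, and let $\lambda(\sB)$ be the operator norm of the principal submatrix $\bSigma_{\sB\sB}$. Write $\bb=\beta\wedge1$. Our conditions on the sample size involve a numerical constant $C_0$ and a parameter $\theta\in(0,1]$:
\begin{align}
n&\ge C_0\,\frac{s^2L}{\beta^2\,t},\tag{N1}\label{eq:N1}\\
n&\ge C_0\,\frac{s\,(\log p+\sqrt{r\log p})}{\theta^2\beta\bb}+C_0(r+\log p),\tag{N2}\label{eq:N2}\\
n&\ge C_0\,t^2(r+\beta^{-2})\log^2p\qquad\text{if }t\ge2.\tag{N3}\label{eq:N3}
\end{align}
The principal condition is (\ref{eq:N1}). For bounded $r$, (\ref{eq:N2}) is of the order required by exhaustive search. Throughout, $o(1)$ tends to zero as $p\to\infty$, uniformly in the other parameters.

The first result says that $\sA$ is small and leaves little signal outside. It makes no assumption on the entries of the spikes.

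\begin{theorem}\label{thm:screen}
There is a numerical constant $C$ such that the following holds for every large enough $C_0$. Assume $s^2\le p$, $1\le t\le s$, and (\ref{eq:N1})--(\ref{eq:N3}) with $\theta=1$. Then, with probability $1-o(1)$,
\begin{align}
|\sA|\le C\Big(\frac{s^2}t+t^2\log p\Big),\qquad\lambda(\sA^c)\le\frac\beta4 .\label{eq:screen}
\end{align}
\end{theorem}

\subsection{Support recovery}

Exact recovery needs a lower bound on the signal in each coordinate of the support.
\begin{enumerate}
\item[{\sf A}] For every $i\in\sQ$ we have $\Sigma_{ii}\ge\theta^2\beta/s$.
\end{enumerate}
This holds if all non-zero entries of the spikes have modulus at least $\theta/\sqrt s$, as is assumed in \cite{DM16}.

\begin{theorem}\label{thm:main}
There is a numerical constant $C_0$ such that the following holds. Consider the model (\ref{eq:model}) under Assumption {\sf A}, with $s^2\le p$ and $1\le t\le s$. If (\ref{eq:N1})--(\ref{eq:N3}) hold, then Algorithm \ref{alg:main} returns $\hQ=\sQ$ with probability $1-o(1)$. Its running time is
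\begin{align}
p\,n^{O(1)}\,\min\{p,\,n^L\}^{O(t)} .\label{eq:time}
\end{align}
\end{theorem}

\begin{remark}
Take $t=1$. Since $r\le s$ and $\log p\le2sL$, all conditions follow from $n\ge K(\beta,\theta)\,s^2\log(ep/s^2)$. This is (\ref{eq:DM}) without the factor $r$. The strengths may coincide or differ by any factor, and the supports may overlap arbitrarily.

Next fix $t,\beta,\theta$ and let $s/\log^2p\to\infty$. The right-hand sides of (\ref{eq:N2}) and (\ref{eq:N3}) are then $o(s^2)$ for every $r$. We thus obtain the rate (\ref{eq:Nov}) for support recovery at any rank, without the assumption $n=\Omega(p)$.
\end{remark}

Because of the term $n^L$ in (\ref{eq:time}), the parameter $t$ can diverge while the running time stays polynomial.

\begin{corollary}\label{cor:poly}
Suppose that Assumption {\sf A} holds with $\theta$ fixed, that $s^2\le p$, and that $n\ge r\log^5p$. Let $D\ge1$ satisfy $\log(eDp/s^2)\le D\le\log p/\log n$. If
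\begin{align}
n\ge 2C_0\,\frac{s^2}{\beta^2D}\,\log^2\frac{eDp}{s^2},\label{eq:poly}
\end{align}
then $\sQ$ can be recovered with probability tending to one in time $p\,n^{O(D)}\le p^{O(1)}$.
\end{corollary}
\begin{proof}
Let $\Lambda=\log(eDp/s^2)$ and $t=\lfloor D/\Lambda\rfloor$. Then $1\le t\le D\le\log p$ and $L\le\Lambda$. Hence $tL\le D$, which gives the running time, and $L/t\le2\Lambda^2/D$, which gives (\ref{eq:N1}). Since $p/s^2\le e^D\le p^{1/\log n}$, we have $s\ge p^{1/3}\ge t$ for large $p$. By (\ref{eq:N1}), $n\beta^2\ge s^2/\log p$. Multiplying this by $n\ge r\log^5p$ gives $n\beta\ge s\sqrt r\log^2p$. These three lower bounds and $r\le s$ imply (\ref{eq:N2}) and (\ref{eq:N3}) for large $p$.
\end{proof}

\begin{remark}
Let $L_0=\log(ep/s^2)$ and $D=\log p/\log n$, and suppose that $L_0=o(D)$. Then $(L_0+\log D)^2/D=o(L_0)$, so the corollary answers the question of the introduction in this range. The factor $L_0$ disappears altogether when $L_0=O(\sqrt D)$.

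In particular, let $s\asymp\sqrt p$. If $n$ is a power of $\log p$, condition (\ref{eq:poly}) takes the form
\begin{align*}
n\ge K\,\frac{s^2}{\beta^2}\cdot\frac{(\log\log p)^3}{\log p},
\end{align*}
with $K$ depending on that power and on $p/s^2$. Ordinary PCA and the polynomial time algorithms cited above all require $n$ at least of order $s^2/\beta^2$. For any $n=p^{o(1)}$ covered by the corollary, the choice $D=\sqrt{\log p/\log n}$ recovers the support in time $p^{1+o(1)}$ at a strength $\beta=o(s/\sqrt n)$.
\end{remark}

\section{Algorithm intuition and proof strategy}\label{sec:strategy}

This section is heuristic. Take $r=1$ and a spike with entries $\pm1/\sqrt s$. The columns of the data matrix are $p$ Gaussian points in $\reals^n$. Among them, $s$ have mean $\pm\bm$ with $\|\bm\|^2\approx n\beta/s$, and the others have mean zero. Therefore
\begin{align}
\sum_i\bH(\tx_i)\approx s\,\bm^{\otimes2k}+\sqrt{p\,(2k)!}\;\bG,
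\end{align}
where $\bG$ behaves like a symmetrized standard Gaussian tensor once $p$ exceeds a large power of $n^k$. This is a tensor PCA problem in dimension $n$. After the sum has been formed, the cost of solving it does not depend on $p$.

The lift of the signal has norm $s(n\beta/s)^k$. We will show that the lift of $\bG$ has norm at most of order $\sqrt\ell\,(2en/\ell)^{k/2}$. Taking $k$-th roots, the signal dominates when
\begin{align}
\frac{n\beta}s\gtrsim\Big(\frac{p\ell}{s^2}\Big)^{1/(2k)}\,k\,\sqrt{\frac n\ell}.
\end{align}
For $k\approx L$ the first factor is bounded, and for $\ell=tk$ the inequality becomes (\ref{eq:N1}). The lifted matrix has dimension $n^\ell=n^{O(tL)}$, whereas there are about $p^t$ seeds.

Higher moments of the columns were used to find a planted sparse vector in \cite{BKS14,HSSS16}, and for robust sparse PCA in \cite{dKNS20}. The lift (\ref{eq:lift}) and the rounding through $\bPsi\bPsi^\sT$ come from the bosonic algorithm of Hastings \cite{Has20} for tensor PCA, a close relative of the Kikuchi matrices of Wein, El Alaoui and Moore \cite{WEM19}. Norm bounds for Kikuchi matrices without a factor $\log n$ were proved by Kothari and Xu \cite{KX25} for tensors of fixed order; see also \cite{BKNPW26}. Here the order grows, and we need the dependence on it. We obtain this by comparing trace moments in different dimensions, in the spirit of \cite{BvH16}.

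With several spikes, or entries of unequal size, one eigenvector need not see all of the signal. We therefore remove one direction at a time. A single bound on the norm of the noise serves for all these steps, and a log-determinant potential controls their number.

When $p<n^{12k}$, enumerating seeds is affordable. This device goes back to \cite{AKS98}, and its use with a threshold of order $\sqrt L$ is due to Novikov \cite{Nov23}. For general rank we combine it with Maurey's sampling argument \cite{Pis81} and a greedy selection. The initial diagonal step is what makes this work: it leaves a signal with small diagonal entries and with trace at most $\sqrt t\,\beta$.

Finally, Theorem \ref{thm:screen} leaves far fewer than $n\beta^2$ coordinates, which is the range in which ordinary PCA succeeds.

\section{Practical aspects}\label{sec:practical}

\begin{description}
\item[Running time:] We count arithmetic operations and charge $d^{O(1)}$ for diagonalizing a $d\times d$ matrix. Steps 2, 4 and 5 cost $p\,n^{O(1)}$. Moment screening costs $p\,n^{O(k)}+n^{O(\ell)}$, where $\ell\le2tL$, and it is used only if $n^L\le p$. Seed screening costs $t(2p)^t\,p\,n^{O(1)}$, and it is used only if $p\le n^{24L}$. This proves (\ref{eq:time}).
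\item[Parameters:] As in \cite{DM16}, the rank and the sparsity are inputs. The lower bound $\beta$ is used only in moment screening, and $\theta$ is not used at all.
\item[Denser spikes:] If $s^2>p$, one can append independent standard normal coordinates until the dimension is $s^2$. Theorem \ref{thm:main} then applies in that dimension, with $L=\log(et)$.
\end{description}
The constants and exponents have not been optimized. The guarantees are asymptotic, and we make no claim about performance at moderate sizes.

\section{Proof preliminaries}\label{sec:prelim}

\subsection{Notation}

The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. The Euclidean norm of a matrix or tensor is $\|\cdot\|_F$. Tensors $\bpsi$ on which the lift acts are treated as vectors.

The letters $C,c$ denote positive numerical constants that do not depend on $C_0$. The letter $\eps$ denotes a quantity of the form $C\,C_0^{-c}$, which is as small as we wish once $C_0$ is large. All three may vary between occurrences. We always take $p$ large, and then $n$ is large by (\ref{eq:N2}).

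From $t\le s\le\sqrt p$ and $2\log s\le s$ we get
\begin{align}
1\le L\le2\log p,\qquad t\le e^L,\qquad pe^{-L}\le s^2/t,\qquad\log p\le2sL.\label{eq:L}
\end{align}
Since $r\le s$, conditions (\ref{eq:N1})--(\ref{eq:N3}) imply
\begin{align}
s^2L/t\le\eps n\beta^2,\qquad s\log p\le\eps n\beta\bb,\qquad r+t^2\log p\le\eps n\bb^2.\label{eq:small}
\end{align}

Let $\bGamma\in\reals^{r\times p}$ have rows $\sqrt{\beta_q}\bv_q^\sT$ and columns $\bgamma_i$. Then $\bSigma=\bGamma^\sT\bGamma$, $\bGamma\bGamma^\sT\succeq\beta\,\id_r$ and $\lambda(\sB)=\|\bGamma_\sB\|^2$. When working with one block of the data we drop its superscript and write
\begin{align}
\bX=\bU\bGamma+\bZ,\qquad\tx_i=\bm_i+\tz_i,\qquad\bm_i=\bU\bgamma_i,
\end{align}
where $\bU\in\reals^{n\times r}$ and $\bZ\in\reals^{n\times p}$ are independent standard Gaussian matrices.

\subsection{Preliminary facts}

The following facts are standard. Part (a) is in \cite[Lemma 1]{LM00}, (b) in \cite[Corollary 5.35]{Ver12}, (c) in \cite{Led01}, (d) in \cite[Theorem 4.1.1]{Tro15}, and (e) follows from \cite{DK70}. Part (f) is Markov's inequality for $e^W$.

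\begin{lemma}\label{lem:facts}
Let $h>0$.
\begin{enumerate}
\item[(a)] Each of the events $\chi_d^2\ge d+2\sqrt{dh}+2h$ and $\chi_d^2\le d-2\sqrt{dh}$ has probability at most $e^{-h}$.
\item[(b)] For $d_1\ge d_2$, with probability at least $1-2e^{-h}$ all singular values of a standard Gaussian $d_1\times d_2$ matrix are within $\sqrt{d_2}+\sqrt{2h}$ of $\sqrt{d_1}$.
\item[(c)] A $1$-Lipschitz function $f$ of a standard Gaussian vector has variance at most $1$, and $\P\{|f-\E f|\ge\sqrt{2h}\}\le2e^{-h}$.
\item[(d)] If a $d\times d$ matrix $\bY$ has centered, jointly Gaussian entries and $\|\E\bY\bY^\sT\|\vee\|\E\bY^\sT\bY\|\le\nu$, then $\E\|\bY\|\le\sqrt{2\nu\log(2d)}$.
\item[(e)] Suppose that the $r$-th and $(r+1)$-th largest eigenvalues of a symmetric matrix differ by at least $\Delta>0$. A symmetric perturbation of norm $\eta<\Delta/2$ changes the projector onto the top $r$ eigenvectors by at most $2\eta/\Delta$ in operator norm.
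\item[(f)] A sum $W$ of independent Bernoulli variables satisfies $\P\{W\ge2\E W+h\}\le e^{-h}$.
\end{enumerate}
\end{lemma}

By (b) and (\ref{eq:N2}), with probability $1-o(1)$ each block satisfies
\begin{align}
\|\bU^\sT\bU/n-\id_r\|\le\eps.\label{eq:U}
\end{align}

We next record the moments of the Hermite tensor.

\begin{lemma}\label{lem:hermite}
Let $\bz\sim\normal(0,\id_n)$. For all $\bm$ and $\bT$,
\begin{align*}
\E\bH(\bm+\bz)=\bm^{\otimes2k},\qquad\E\<\bH(\bz),\bT\>^2\le(2k)!\,\|\bT\|_F^2 .
\end{align*}
If $\|\bm\|^2\le n$ and $k\le n$, then also $\E\|\bH(\bm+\bz)\|_F^4\le(Cn)^{4k}$.
\end{lemma}
\begin{proof}
An entry of $\bH(\bx)$ in which each index $a$ occurs $\alpha_a$ times equals $\prod_a{\rm He}_{\alpha_a}(x_a)$, where ${\rm He}_j$ is the monic Hermite polynomial. The first claim follows from $\E\,{\rm He}_j(m+z)=m^j$. At $\bx=\bz$ these products are orthogonal, with second moments $\alpha!=\prod_a\alpha_a!$, and each of them occupies $(2k)!/\alpha!$ entries. Cauchy--Schwarz within each group of entries gives the second claim. For the third, use $\|\bH(\bx)\|_F\le\E_\bg(\|\bx\|^2+\|\bg\|^2)^k$, Jensen's inequality and $\E(\chi_n^2)^j\le(n+2j)^j$.
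\end{proof}

The next bound is crude, but it is enough when the number of points is a large power of the dimension.

\begin{lemma}\label{lem:uniform}
Let $\bN_i$ be finitely many independent random tensors of the same shape, and let $j\ge1$. Then
\begin{align}
\E\Big\|\sum_i\big(\bN_i^{\otimes j}-\E\bN_i^{\otimes j}\big)\Big\|_F^2\le\sum_i\E\|\bN_i\|_F^{2j}.\label{eq:frob}
\end{align}
Consequently, with probability at least $1-n^{-2}$, simultaneously for all $\bP$,
\begin{align}
\sum_i\<\bP,\bN_i\>^j\le\sum_i\E\<\bP,\bN_i\>^j+n\,\|\bP\|_F^j\Big(\sum_i\E\|\bN_i\|_F^{2j}\Big)^{1/2},\label{eq:uniform}
\end{align}
where the expectations are taken with $\bP$ held fixed.
\end{lemma}
\begin{proof}
The summands in (\ref{eq:frob}) are independent and centered, so their second moments add. For (\ref{eq:uniform}), write $\<\bP,\bN_i\>^j=\<\bP^{\otimes j},\bN_i^{\otimes j}\>$ and use the Markov and Cauchy--Schwarz inequalities.
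\end{proof}

Finally we describe ordinary PCA on a fixed set of coordinates, in a form valid for all $\beta$.

\begin{lemma}\label{lem:pca}
There is a numerical constant $c_0>0$ with the following property. Fix $\sB\subseteq[p]$ and $h\ge1$ such that $|\sB|\le c_0n\beta^2$ and $r+h\le c_0n\bb^2$. Then, with probability at least $1-Ce^{-h}$:
\begin{enumerate}
\item[(a)] The score $\hl(\sB)=(\|\bX_\sB\|^2-n-|\sB|)_+/n$ satisfies $|\hl(\sB)-\lambda(\sB)|\le(\lambda(\sB)+\beta)/100$.
\item[(b)] If $\bGamma_\sB\bGamma_\sB^\sT\succeq(\beta/2)\id_r$, the projector $\bP$ onto the top $r$ eigenvectors of $\bX_\sB\bX_\sB^\sT$ satisfies $\|\bP\by\|^2\ge\|\by\|^2/2$ for all $\by$ in the range of $\bX_\sB\bGamma_\sB^\sT$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\delta=C\sqrt{c_0}$. Let $[\bO_1,\bO_2]$ be an orthogonal matrix such that the $r'\le r$ columns of $\bO_1$ span the row space of $\bGamma_\sB$. The matrices $\bY=\bX_\sB\bO_1$ and $\bZ'=\bX_\sB\bO_2$ are independent, and $\bZ'$ is standard Gaussian. Moreover $\bY=\bG(\id+\bO_1^\sT\bSigma_{\sB\sB}\bO_1)^{1/2}$ for a standard Gaussian $n\times r'$ matrix $\bG$. All probability estimates below come from Lemma \ref{lem:facts}(b). In particular, the squared singular values of $\bG$ lie in $n[1-\delta\bb,1+\delta\bb]$.

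Let $\bF$ project onto the range of $\bY$, and let $\bE=\bZ'\bZ'^\sT-|\sB|\,\id_n$. We claim that
\begin{align}
\|\bE\|\le n+\eta,\qquad\|\bE\bF\|\le\eta,\qquad\text{where }\eta=C\sqrt{n(|\sB|+r+h)}\le\delta n\beta.
\end{align}
If $|\sB|\ge2n$, then $\bZ'$ has at least $n$ columns and $\|\bE\|\le C\sqrt{n|\sB|}$. If $|\sB|<2n$, use $|\sB|\le\sqrt{2n|\sB|}$ together with
\begin{align*}
\|\bZ'\|\le\sqrt n+\sqrt{|\sB|}+\sqrt{2h},\qquad\|\bZ'^\sT\bF\|\le\sqrt r+\sqrt{|\sB|}+\sqrt{2h}.
\end{align*}
The last inequality holds because $\bF$ is independent of $\bZ'$. This proves the claim.

It follows that $\bX_\sB\bX_\sB^\sT-|\sB|\,\id_n=\bY\bY^\sT+\bE$ is within $2\eta$ of the block diagonal matrix $\bY\bY^\sT+(\id-\bF)\bE(\id-\bF)$. The second block has norm at most $n+\eta$. If $r'\ge1$, the top eigenvalue of the first block lies in $n(1+\lambda(\sB))[1-\delta\bb,1+\delta\bb]$, and if $r'=0$ then $\lambda(\sB)=0$. In both cases $|\hl(\sB)-\lambda(\sB)|\le\delta\bb(1+\lambda(\sB))+3\delta\beta$, which gives (a).

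In case (b) we have $r'=r$, and the eigenvalues of the first block are at least $n(1-\delta\bb)(1+\beta/2)$. They exceed those of the second block by at least $n\beta/4$. Lemma \ref{lem:facts}(e) gives $\|\bP-\bF\|\le16\delta\le1/2$. This proves (b), since $\bX_\sB\bGamma_\sB^\sT$ and $\bY$ have the same range.
\end{proof}

\section{Proof of Theorem \ref{thm:screen}}\label{sec:proofscreen}

We deduce the theorem from five propositions. All of them except Proposition \ref{prop:norm} are stated under the hypotheses of the theorem. The first describes what the diagonal step leaves behind.

\begin{proposition}\label{prop:diag}
With probability $1-o(1)$ we have $|\sA_0\setminus\sQ|\le2s^2/t+\log p$ and
\begin{align}
\max_{i\in\sJ}\Sigma_{ii}\le\frac12,\qquad\sum_{i\in\sJ}\Sigma_{ii}^2\le\frac{\eps\, t\beta^2}s,\qquad\sum_{i\in\sJ}\Sigma_{ii}\le\eps\sqrt t\,\beta.\label{eq:light}
\end{align}
\end{proposition}

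The second is the random matrix estimate.

\begin{proposition}\label{prop:norm}
Let $1\le k\le\ell\le n$ be any integers, and let $\bG$ be a standard Gaussian $n^k\times n^k$ matrix. Then $\E\|\cK(\bG)\|\le C\sqrt\ell\,(2en/\ell)^{k/2}$.
\end{proposition}

In the remaining three propositions $t\ge2$. We condition on a first block for which the conclusions of Proposition \ref{prop:diag} hold, and on a matrix $\bU$ of the second block that satisfies (\ref{eq:U}). The columns $\tx_i=\bm_i+\tz_i$ of the second block are then independent. We put
\begin{align}
\bM=\bU\bGamma_\sJ,\qquad\bK=\cK\Big(\sum_{i\in\sJ}\bm_i^{\otimes2k}\Big)\succeq0 .
\end{align}
The matrix $\bM$ has rank at most $r$ and at most $s$ non-zero columns. By (\ref{eq:U}) and (\ref{eq:light}),
\begin{align}
\max_{i\in\sJ}\|\bm_i\|^2\le n,\qquad\|\bM\|_F^2\le\sqrt t\,n\beta/100=\sqrt t\,s\kappa.\label{eq:M}
\end{align}
Also, (\ref{eq:N3}) and (\ref{eq:N1}) give, respectively,
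\begin{align}
\ell\le R\le\eps n/t,\qquad nk/t\le\eps\kappa^2.\label{eq:kappa}
\end{align}

\begin{proposition}\label{prop:noise}
If $p\ge n^{12k}$, then $\|\hK-\bK\|\le s\kappa^k$ with probability $1-o(1)$.
\end{proposition}

\begin{proposition}\label{prop:moment}
If $p\ge n^{12k}$, then with probability $1-o(1)$ moment screening returns a set with $\lambda(\sA^c)\le\beta/4$ and $|\sA\setminus(\sA_0\cup\sQ)|\le2s^2/t$.
\end{proposition}

\begin{proposition}\label{prop:seed}
With probability $1-o(1)$, seed screening returns a set with $\lambda(\sA^c)\le\beta/4$ and $|\sA\setminus(\sA_0\cup\sQ)|\le2s^2/t+4t^2\log p$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:screen}]
If $t=1$, then $\sA^c=\sJ$, and $\lambda(\sJ)\le\sum_{i\in\sJ}\Sigma_{ii}\le\beta/4$ by Proposition \ref{prop:diag}. If $t\ge2$, we use Proposition \ref{prop:moment} or Proposition \ref{prop:seed}. In each case the bound on $|\sA|$ follows by adding the stated cardinalities and $|\sQ|\le s\le s^2/t$.
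\end{proof}

\subsection{Proof of Proposition \ref{prop:diag}}

Since $L\le n$, Lemma \ref{lem:facts}(a) shows that each $i\notin\sQ$ enters $\sA_0$ with probability at most $e^{-L}$. These events are independent, so Lemma \ref{lem:facts}(f) and (\ref{eq:L}) give the bound on $|\sA_0\setminus\sQ|$.

Condition on $\bU$ satisfying (\ref{eq:U}). For $i\in\sQ$ let $g_i=\<\tz_i,\bm_i\>/\|\bm_i\|$ and $\zeta_i=(\sqrt n-\|\tz_i\|)_+$. The pairs $(g_i,\zeta_i)$ are independent, $g_i$ is standard normal, and $\P\{\zeta_i\ge y\}\le e^{-y^2/4}$ by Lemma \ref{lem:facts}(a). Thus $\E\exp\{c(g_i^2+\zeta_i^2)\}\le2$. With probability $1-o(1)$, therefore,
\begin{align}
\max_{i\in\sQ}(g_i^2+\zeta_i^2)\le C\log p\le\eps n,\qquad\sum_{i\in\sQ}(g_i^2+\zeta_i^2)\le C(s+\log p)\le CsL .\label{eq:gz}
\end{align}
We have $2\<\bm_i,\tz_i\>\ge-\|\bm_i\|^2/2-2g_i^2$ and $\|\tz_i\|^2\ge n-2\sqrt n\,\zeta_i$. For $i\in\sQ\cap\sJ$ this gives
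\begin{align*}
\frac n4\,\Sigma_{ii}\le\frac12\|\bm_i\|^2\le4\sqrt{nL}+2\sqrt n\,\zeta_i+2g_i^2,
\end{align*}
and so $\Sigma_{ii}^2\le C(L+\zeta_i^2+g_i^2)/n$. The first part of (\ref{eq:gz}) now gives $\Sigma_{ii}\le1/2$. The second part and (\ref{eq:N1}) give $\sum_{i\in\sJ}\Sigma_{ii}^2\le CsL/n\le\eps t\beta^2/s$. The bound on the trace follows by Cauchy--Schwarz.

\subsection{Proof of Proposition \ref{prop:norm}}

Fix $k$ and $\ell$. Write $\cK_n$ for $\cK(\bG)$ in dimension $n$, and let
\begin{align*}
f(n)=(\ell/n)^{k/2}\,\E\|\cK_n\| .
\end{align*}
We must show that $f(n)\le C\sqrt\ell\,(2e)^{k/2}$ for all $n\ge\ell$. The space of symmetric tensors has dimension $d_n=\binom{n+\ell-1}\ell\le(2en/\ell)^\ell$.

We first treat $n\le4\ell$. Let $\bPi_j$ be the symmetrizer on $j$ factors, and let $\bS_{1a}$ exchange factors $1$ and $a$. Then $\bPi_j=j^{-1}(\id+\sum_{a=2}^j\bS_{1a})(\id_n\otimes\bPi_{j-1})$. Hence the partial trace of $\bPi_j$ over the first factor is $j^{-1}(n+j-1)\bPi_{j-1}$. Since $\E\bG^\sT\bN\bG=(\tr\bN)\,\id$ for every fixed $\bN$, tracing out $k$ factors gives
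\begin{align*}
\E\cK_n^\sT\cK_n=\E\cK_n\cK_n^\sT=\Big(\prod_{j=\ell-k+1}^\ell\frac{n+j-1}j\Big)\bPi\preceq\Big(\frac{2en}\ell\Big)^k\bPi .
\end{align*}
Here we used that the geometric mean of $\ell-k+1,\dots,\ell$ is at least $(\ell!)^{1/\ell}\ge\ell/e$. For $\ell\le n\le4\ell$ we have $\log(2d_n)\le C\ell$. Lemma \ref{lem:facts}(d), applied on the space of symmetric tensors, gives
\begin{align}
f(n)\le C\sqrt\ell\,(2e)^{k/2}\qquad(\ell\le n\le4\ell).\label{eq:base}
\end{align}

To pass to larger $n$, consider $W_q(n)=\E\tr(\cK_n\cK_n^\sT)^q$ for an integer $q\ge1$. Expand each $\bPi$ as an average of permutations of the factors, and apply Wick's formula to the entries of $\bG$. Each choice of permutations and of a pairing forces certain summation indices to coincide. It therefore contributes a power of $n$, with an exponent and a positive weight that do not depend on $n$. Thus $W_q$ is a polynomial in $n$ with non-negative coefficients. Its degree is at most $\ell+kq$, because $W_q(n)\le n^\ell\,\E\|\bG\|^{2q}=O(n^{\ell+kq})$ as $n\to\infty$. For $\ell\le m\le n$ we conclude that
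\begin{align*}
(\E\|\cK_n\|)^{2q}\le W_q(n)\le\Big(\frac nm\Big)^{\ell+kq}W_q(m)\le\Big(\frac nm\Big)^{\ell+kq}\Big(\frac{2em}\ell\Big)^\ell\,\E\|\cK_m\|^{2q}.
\end{align*}
The map $\bG\mapsto\|\cK(\bG)\|$ is $1$-Lipschitz, so $(\E\|\cK_m\|^{2q})^{1/(2q)}\le\E\|\cK_m\|+C\sqrt q$ by Lemma \ref{lem:facts}(c). Therefore
\begin{align*}
f(n)\le\Big(\frac{2en}\ell\Big)^{\ell/(2q)}\Big(f(m)+C\sqrt{q\ell/m}\Big).
\end{align*}
Let $y_j=4^{2^j}$ for $j\ge0$. Taking $m=\ell y_j$ and $q=\ell\sqrt{y_j}$, we obtain for $\ell y_j\le n\le\ell y_{j+1}$
\begin{align*}
f(n)\le(2ey_j^2)^{1/(2\sqrt{y_j})}\big(f(\ell y_j)+C\sqrt\ell\,y_j^{-1/4}\big).
\end{align*}
Both $\prod_j(2ey_j^2)^{1/(2\sqrt{y_j})}$ and $\sum_jy_j^{-1/4}$ are finite numerical constants. Iterating gives $f(n)\le C(f(4\ell)+\sqrt\ell)$ for all $n\ge4\ell$, and (\ref{eq:base}) completes the proof.

\subsection{Proof of Proposition \ref{prop:noise}}

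Let $\bT_i=\bH(\tx_i)$ for $i\in\sJ$. By Lemma \ref{lem:hermite}, $\hK-\bK=\sum_i\cK(\bT_i-\E\bT_i)$. Define
\begin{align*}
\sigma^2=\sup_{\|\bT\|_F\le1}\sum_{i\in\sJ}\<\bT_i,\bT\>^2,\qquad\sigma_0^2=p\,(2k)!\,.
\end{align*}
Applying Lemma \ref{lem:hermite} to the columns outside $\sQ$, we get $\sigma^2\le\sigma_0^2+V$ with
\begin{align*}
V=\sum_{i\in\sJ\cap\sQ}\E\|\bT_i\|_F^2+\Big\|\sum_{i\in\sJ}\big(\bT_i^{\otimes2}-\E\bT_i^{\otimes2}\big)\Big\|_F .
\end{align*}
By (\ref{eq:M}), Lemma \ref{lem:hermite} and (\ref{eq:frob}), $\E V\le(s+\sqrt p)(Cn)^{2k}\le2\sqrt p\,n^{3k}$. Since $p\ge n^{12k}$, this gives $\E\sqrt V\le\sigma_0/n$.

Let $\phi$ be convex and non-decreasing. Let $\varsigma_i$ be uniform random signs, $g_i$ standard normal variables and $\bG$ a standard Gaussian $n^k\times n^k$ matrix, all independent of each other and of the data. Then
\begin{align}
\E\phi(\|\hK-\bK\|)\le\E\phi\Big(2\Big\|\sum_i\varsigma_i\cK(\bT_i)\Big\|\Big)\le\E\phi\Big(3\Big\|\cK\Big(\sum_ig_i\bT_i\Big)\Big\|\Big)\le\E\phi\big(3\sigma\|\cK(\bG)\|\big).\label{eq:symm}
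\end{align}
The first step is symmetrization. The second is Jensen's inequality over the variables $|g_i|$, using $\E|g_i|\ge2/3$. For the third, condition on the data. Then $\sum_ig_i\bT_i$ is a Gaussian vector with covariance at most $\sigma^2\id$. Adding an independent centered Gaussian vector gives it the law of $\sigma\bG$, and Jensen's inequality applies again.

Let $\omega=C\sqrt\ell\,(2en/\ell)^{k/2}\ge\sqrt n$ be the bound of Proposition \ref{prop:norm}. Choose $\phi(y)=(y-3\sigma_0\omega)_+$, a test function of the kind used in the concentration lemma of \cite{DM16}. Since $\sigma\le\sigma_0+\sqrt V$, Lemma \ref{lem:facts}(c) bounds the right-hand side of (\ref{eq:symm}) by
\begin{align*}
3\sigma_0\,\E(\|\cK(\bG)\|-\omega)_++3\,\E\sqrt V\;\E\|\cK(\bG)\|\le3\sigma_0+3\sigma_0\omega/n .
\end{align*}
Markov's inequality gives $\P\{\|\hK-\bK\|\ge6\sigma_0\omega\}\le1/\omega+1/n=o(1)$.

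Finally, $p\ell=s^2ke^{L-1}\le s^2e^{2k}$ and $(2k)!\le(2k)^{2k}$. By (\ref{eq:kappa}),
\begin{align*}
6\sigma_0\omega\le Cs\,e^k(2k)^k\Big(\frac{2en}{tk}\Big)^{k/2}\le s\Big(\frac{Cnk}t\Big)^{k/2}\le s\kappa^k .
\end{align*}

\subsection{Proof of Proposition \ref{prop:moment}}

Let $\bM_j=(\id-\bP_j)\bM$. We first show that the directions $\bxi_j$ absorb the signal.

\begin{lemma}\label{lem:deflate}
Fix data for which $\|\hK-\bK\|\le s\kappa^k$. Then $\|\bM_R\|^2<4s\kappa$ with probability at least $1-1/p$ over the random choices of the algorithm.
\end{lemma}
\begin{proof}
Let $\bF_j$ project onto the eigenvectors of $\bM_j\bM_j^\sT$ with eigenvalue at least $\kappa$, and let $\E_j$ denote expectation given $\bxi_0,\dots,\bxi_{j-1}$. We claim that
\begin{align}
\|\bM_j\|^2\ge4s\kappa\quad\Longrightarrow\quad\E_j\|\bF_j\bxi_j\|^2\ge\frac1{3\ell}.\label{eq:progress}
\end{align}
Let $\mu$ be the maximum of $\<\bpsi,\bK\bpsi\>$ over the symmetric unit tensors in $(\ker\bP_j)^{\otimes\ell}$. Test it on $\by^{\otimes\ell}$, where $\by$ is the top left singular vector of $\bM_j$. At most $s$ of the $\bm_i$ are non-zero, and $k\ge2$ because $t\ge2$. So Jensen's inequality gives
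\begin{align*}
\mu\ge\sum_{i\in\sJ}\<\bm_i,\by\>^{2k}\ge s\big(\|\bM_j\|^2/s\big)^k\ge16\,s\kappa^k .
\end{align*}
It follows that $\<\bpsi_j,\bK\bpsi_j\>\ge\mu-2s\kappa^k\ge7\mu/8$.

The projector $\bF'=\id-\bP_j-\bF_j$ satisfies $\|\bF'\bm_i\|^2\le\|\bF'\bM_j\|^2\le\kappa$ for $i\in\sJ$. The symmetric tensor $\bpsi'=(\bF')^{\otimes\ell}\bpsi_j=(\id-\bF_j)^{\otimes\ell}\bpsi_j$ therefore has
\begin{align*}
\<\bpsi',\bK\bpsi'\>\le\sum_{i\in\sJ}\|\bF'\bm_i\|^{2k}\le s\kappa^k\le\mu/16 .
\end{align*}
The difference $\bpsi_j-\bpsi'$ is also a symmetric tensor in $(\ker\bP_j)^{\otimes\ell}$. The triangle inequality for $\bpsi\mapsto\|\bK^{1/2}\bpsi\|$ gives $\sqrt{7/8}\le1/4+\|\bpsi_j-\bpsi'\|$, and hence $\|\bpsi_j-\bpsi'\|^2\ge1/3$. The projector $\id-(\id-\bF_j)^{\otimes\ell}$ is dominated by the sum of the $\ell$ commuting projectors that apply $\bF_j$ to a single factor. By the symmetry of $\bpsi_j$,
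\begin{align*}
\frac13\le\|\bpsi_j-\bpsi'\|^2\le\ell\,\tr(\bF_j\bPsi_j\bPsi_j^\sT)=\ell\,\E_j\|\bF_j\bxi_j\|^2 .
\end{align*}
This proves (\ref{eq:progress}).

Now let $\Phi_j=\log\det(\id+\bM_j^\sT\bM_j/\kappa)\ge0$. By (\ref{eq:M}), $\Phi_0\le r\log(1+s^{3/2})\le r\log p$. Since $\bM_{j+1}^\sT\bM_{j+1}=\bM_j^\sT\bM_j-\bM_j^\sT\bxi_j\bxi_j^\sT\bM_j$, the determinant formula for a rank one update gives
\begin{align*}
\Phi_{j+1}-\Phi_j=\log\Big(1-\big\<\bxi_j,\bM_j\bM_j^\sT(\kappa\,\id+\bM_j\bM_j^\sT)^{-1}\bxi_j\big\>\Big)\le-\frac12\|\bF_j\bxi_j\|^2 .
\end{align*}
Hence $\sum_{j<R}\|\bF_j\bxi_j\|^2\le2r\log p$ always holds.

Set $Y_j=\|\bF_j\bxi_j\|^2$ if $\|\bM_j\|^2\ge4s\kappa$, and $Y_j=1$ otherwise. From (\ref{eq:progress}) and the inequality $e^{-y}\le1-y/2$ on $[0,1]$ we get $\E\exp(-\sum_{j<R}Y_j)\le e^{-R/(6\ell)}$. As $\|\bM_j\|$ is non-increasing in $j$,
\[
\P\{\|\bM_R\|^2\ge4s\kappa\}\le\P\Big\{\sum_{j<R}Y_j\le2r\log p\Big\}\le e^{2r\log p-R/(6\ell)}\le\frac1p .\qedhere
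\]
\end{proof}

It remains to analyze the final selection. The projector $\bP_R$ depends on the columns being tested, so we use bounds that hold for all projectors $\bP$ of rank $R$. Let
\begin{align*}
\bN_i=\tx_i\tx_i^\sT-\id_n-\bm_i\bm_i^\sT,\qquad\text{so that}\qquad\<\bP,\bN_i\>=\|\bP\tx_i\|^2-R-\|\bP\bm_i\|^2 .
\end{align*}
We have $\|\bP\|_F^2\le n$, and (\ref{eq:M}) gives $\E\|\bN_i\|_F^j\le(Cn)^j$ for $i\in\sJ$ and $j\le4k$. By (\ref{eq:kappa}), $t\le kR\le\eps\kappa^2$.

For $i\notin\sQ$ and fixed $\bP$, the variable $\<\bP,\bN_i\>$ has the law of $\chi_R^2-R$. Since $k\le R$, Lemma \ref{lem:facts}(a) bounds its moment of order $2k$ by $(CkR)^k$. Apply (\ref{eq:uniform}) with $j=2k$. With probability $1-o(1)$,
\begin{align*}
|\sA\setminus(\sA_0\cup\sQ)|\le\kappa^{-2k}\sum_{i\in\sJ\setminus\sQ}\<\bP_R,\bN_i\>^{2k}\le p\Big(\frac{CkR}{\kappa^2}\Big)^k+n^{5k}\sqrt p\le2pe^{-k}\le\frac{2s^2}t .
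\end{align*}

For $i\in\sQ\cap\sJ$ and fixed $\bP$, we have $\E\<\bP,\bN_i\>^2=2R+4\|\bP\bm_i\|^2$. Moreover $s^2\ge pe^{-L}\ge n^{11k}\ge n^{22}$. Apply (\ref{eq:uniform}) with $j=2$, and then (\ref{eq:M}). With probability $1-o(1)$,
\begin{align*}
\sum_{i\in\sQ\cap\sJ}\<\bP_R,\bN_i\>^2\le2Rs+4\sqrt t\,s\kappa+n^5\sqrt s\le s\kappa^2 .
\end{align*}
Every $i\in\sQ\setminus\sA$ satisfies $\|\bP_R\bm_i\|^2\le\kappa+|\<\bP_R,\bN_i\>|$. By Cauchy--Schwarz, $\|\bP_R\bU\bGamma_{\sA^c}\|_F^2\le2s\kappa$. Combining this with Proposition \ref{prop:noise} and Lemma \ref{lem:deflate},
\begin{align*}
\frac n2\,\lambda(\sA^c)\le\|\bU\bGamma_{\sA^c}\|^2\le\|\bP_R\bU\bGamma_{\sA^c}\|_F^2+\|\bM_R\|^2\le6s\kappa=\frac{6n\beta}{100}.
\end{align*}
Thus $\lambda(\sA^c)\le\beta/4$.

\subsection{Proof of Proposition \ref{prop:seed}}

Let $h=3t\log p$. There are at most $p^{2t}$ seeds. For a fixed seed $\bw$, the variables $\<\tz_i,\bxi_\bw\>$ with $i\notin\supp(\bw)$ are independent and standard normal, and $\bZ\bw\sim\normal(0,\|\bw\|^2\id_n)$. By Lemma \ref{lem:facts}(a), (c), (f) and a union bound, with probability $1-o(1)$ every seed satisfies
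\begin{align}
|\sB_\bw\setminus\sQ|&\le t+2pe^{-2L}+h,&\sum_{i\in\sQ\setminus\supp(\bw)}\<\tz_i,\bxi_\bw\>^2&\le C(s+h),\label{eq:seed1}\\
\|\bZ\bw\|^2&\le Cn\|\bw\|^2,&\|\bM^\sT\bZ\bw\|^2&\le Ch\,\|\bM\|_F^2\|\bw\|^2 .\label{eq:seed2}
\end{align}
We fix a second block with these properties. There are $t$ rounds and $t\le e^L$, so (\ref{eq:seed1}) and (\ref{eq:L}) give the claimed bound on $|\sA\setminus(\sA_0\cup\sQ)|$. The next lemma shows that a useful seed is available as long as enough signal remains.

\begin{lemma}\label{lem:seed}
For every $\sS\subseteq\sQ\cap\sJ$ with $\lambda(\sS)\ge\beta/4$, there is a seed $\bw$ with $\lambda(\sS\cap\sB_\bw)\ge3\lambda(\sS)/4$.
\end{lemma}
\begin{proof}
Let $\mu=\lambda(\sS)$, and let $\bv$ be a top unit eigenvector of $\bSigma_{\sS\sS}$, extended by zeros where necessary. Thus $\|\bGamma_\sS\|=\|\bGamma\bv\|=\sqrt\mu$ and $\bGamma_\sS^\sT\bGamma\bv=\mu\bv$. Draw $j_1,\dots,j_t$ independently with probabilities $|v_j|/\|\bv\|_1$. Put $\bw=\sum_a{\rm sgn}(v_{j_a})\be_{j_a}$, which is a seed, and $\ow=\|\bv\|_1\bw/t$. Then $\E\ow=\bv$, and for every $\bN\succeq0$,
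\begin{align*}
\E\<\ow-\bv,\bN(\ow-\bv)\>\le\frac{\|\bv\|_1}t\sum_{j\in\sS}|v_j|N_{jj}\le\frac{\sqrt s}t\Big(\sum_{j\in\sS}N_{jj}^2\Big)^{1/2}.
\end{align*}
The right-hand side is at most $s/t$ for $\bN=\id$. For $\bN=\bSigma$ it is at most $\eps\mu$, by (\ref{eq:light}). By Markov's inequality, some outcome satisfies both
\begin{align*}
\|\ow\|^2\le Cs/t\qquad\text{and}\qquad\|\bGamma(\ow-\bv)\|\le\eps\sqrt\mu .
\end{align*}
Fix such an outcome. By (\ref{eq:U}) and (\ref{eq:seed2}), $\|\bX\ow\|^2\le Cn(\mu+s/t)$.

Write $\bM_\sS=\bU\bGamma_\sS$. Then $\bM_\sS^\sT\bX\ow=\bGamma_\sS^\sT\bU^\sT\bU\bGamma\ow+\bM_\sS^\sT\bZ\ow$. By (\ref{eq:U}), the first term is within $\eps n\mu$ of $n\mu\bv$. By (\ref{eq:seed2}) and (\ref{eq:M}), the squared norm of the second term is at most $Cn\beta\sqrt t\,s\log p$. Multiplying (\ref{eq:N1}) by (\ref{eq:N3}) shows that $n\beta\ge C_0\sqrt t\,s\log p$. Hence
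\begin{align}
\|\bM_\sS^\sT\bX\ow-n\mu\bv\|\le\eps n\mu .\label{eq:align}
\end{align}

Let $\sS'=\sS\setminus\sB_\bw$. For $i\in\sS'$ we have $|\<\bm_i,\bxi_\bw\>|\le2\sqrt L+|\<\tz_i,\bxi_\bw\>|$, so (\ref{eq:seed1}) gives $\|\bM_{\sS'}^\sT\bxi_\bw\|^2\le C(sL+h)$. Since $\bX\ow=\|\bX\ow\|\,\bxi_\bw$, restricting (\ref{eq:align}) to $\sS'$ yields
\begin{align*}
\|\bv_{\sS'}\|^2\le\eps+C\,\frac{(sL+h)(\mu+s/t)}{n\mu^2}\le\eps+C\,\frac{s\log p}{n\beta}+C\,\frac{s^2L/t+s\log p}{n\beta^2}\le\frac14,
\end{align*}
where the last step uses (\ref{eq:small}). Finally,
\[
\lambda(\sS\cap\sB_\bw)\ge\frac{\|\bGamma_{\sS\cap\sB_\bw}^\sT\bGamma\bv\|^2}{\|\bGamma\bv\|^2}=\mu\,\|\bv_{\sS\cap\sB_\bw}\|^2\ge\frac{3\mu}4.\qedhere
\]
\end{proof}

Every set scored by the algorithm has the form $\sB_\bw\setminus(\sB_{\bw_1}\cup\dots\cup\sB_{\bw_j})$ with $j<t$. The family of all such sets is independent of the third block and has at most $tp^{2t^2}$ members. By (\ref{eq:seed1}) and (\ref{eq:small}), each member has size at most $\eps n\beta^2$. We may therefore apply Lemma \ref{lem:pca}(a) with $4t^2\log p$ in place of $h$. With probability $1-o(1)$, its conclusion holds for the whole family.

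Consider a round that starts with $\lambda(\sA^c)>\beta/4$. Lemma \ref{lem:seed} with $\sS=\sQ\setminus\sA$ provides a seed with $\lambda(\sB_\bw\setminus\sA)\ge3\beta/16$, and its score is at least $0.17\beta$. The chosen seed scores at least as much, so it has $\lambda(\sB_\bw\setminus\sA)\ge\beta/8$. The round therefore lowers $\sum_{i\notin\sA}\Sigma_{ii}$ by at least $\beta/8$. By (\ref{eq:light}), this sum is initially less than $t\beta/8$. Hence some round starts with $\lambda(\sA^c)\le\beta/4$, and the inequality persists as $\sA$ grows.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

The running time was computed in Section \ref{sec:practical}. Condition on a set $\sA$ satisfying (\ref{eq:screen}). It is independent of the fourth block, whose superscript we drop, and $|\sA|\le\eps n\beta^2$ by (\ref{eq:small}). It suffices to show that each coordinate is misclassified with probability $O(p^{-2})$.

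First let $i\notin\sQ$. Then $\tx_i$ is standard Gaussian and independent of $\bP_{-i}$. By Lemma \ref{lem:facts}(a), each of the two tests accepts $i$ with probability at most $p^{-2}$.

Next let $\Sigma_{ii}\ge\beta/4$. Then $\|\tx_i\|^2$ has the law of $(1+\Sigma_{ii})\chi_n^2$. With probability at least $1-p^{-2}$ it is at least $(1+\bb/4)(n-4\sqrt{n\log p})$. This exceeds $\tau(n)$, because $\log p\le\eps n\bb^2$.

Finally let $i\in\sQ$ with $\Sigma_{ii}<\beta/4$, and put $\sB=\sA\setminus\{i\}$. By (\ref{eq:screen}),
\begin{align*}
\bS\equiv\bGamma_\sB\bGamma_\sB^\sT\succeq\bGamma\bGamma^\sT-\bGamma_{\sA^c}\bGamma_{\sA^c}^\sT-\bgamma_i\bgamma_i^\sT\succeq\frac\beta2\,\id_r .
\end{align*}
Gaussian conditioning in each row gives $\tx_i=\by+\sigma\bg$, where $\bg\sim\normal(0,\id_n)$ is independent of $\bX_\sB$ and
\begin{align*}
\by=\bX_\sB\bGamma_\sB^\sT(\id+\bS)^{-1}\bgamma_i,\qquad\sigma^2=1+\<\bgamma_i,(\id+\bS)^{-1}\bgamma_i\>\in[1,3/2].
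\end{align*}
The entries of $\by$ are independent centered Gaussians with variance $\<\bgamma_i,\bS(\id+\bS)^{-1}\bgamma_i\>\ge\bb\,\Sigma_{ii}/3$. Apply Lemma \ref{lem:facts}(a) and Lemma \ref{lem:pca}(b) with $h=2\log p$, and then Assumption {\sf A} and (\ref{eq:N2}). With probability $1-O(p^{-2})$,
\begin{align*}
\rho^2\equiv\|\bP_{-i}\by\|^2\ge\frac{\|\by\|^2}2\ge\frac{n\bb\,\Sigma_{ii}}{12}\ge\frac{C_0}{12}\big(\log p+\sqrt{r\log p}\big).
\end{align*}
Both $\bP_{-i}$ and $\by$ are functions of $\bX_\sB$. Hence, with conditional probability at least $1-2p^{-2}$,
\begin{align*}
\|\bP_{-i}\tx_i\|^2\ge\rho^2+2\sigma\<\bP_{-i}\by,\bg\>+\|\bP_{-i}\bg\|^2\ge\rho^2-5\rho\sqrt{\log p}+r-4\sqrt{r\log p}.
\end{align*}
For $C_0$ large the right-hand side is at least $\tau(r)$, so $i\in\hQ$. A union bound over $i\in[p]$ completes the proof.

\end{document}
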